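\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mP}{\mathbb P}
\newcommand{\mE}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Risk}{\mathfrak R}
\newcommand{\KL}{\mathrm{KL}}

\title{How Much Bias Can a Training Objective Remove?\\ Minimax Causal Effect Estimation with $T$ Fitted Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
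Targeted regularization changes the training loss of a neural network so that the error of a causal effect estimate depends on the product $r_\mu r_\pi$ of two nuisance errors. Recent adversarial estimators beat this product, which raises the question of whether a better loss could do so too. We determine the best accuracy attainable by training $T$ networks from black-box classes, jointly or in sequence, with arbitrary objectives and exact global optimization. Up to constants, the minimax risk is the risk under unlimited access to the classes plus
$r_\mu r_\pi/\sqrt T$.
Thus no objective with a bounded number of heads beats the product rate, and root-$n$ accuracy requires $T\gtrsim nr_\mu^2r_\pi^2$. A multi-head targeted regularizer attains the bound for every exponential dispersion family, with binary or continuous treatment. The matching lower bound holds for Bernoulli outcomes, on both the mean and the canonical scale, and needs no hardness assumption. We also find the corresponding rate for the dose curve at a point.
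\end{abstract}

\section{Introduction}

A network trained to predict outcomes usually gives a biased estimate of a causal effect. Doubly robust (DR) estimation \citep{dml} and targeted maximum likelihood estimation \citep{tmle} remove the leading part of this bias with the help of a propensity model. Targeted regularization builds the correction into the loss. It was introduced for binary treatments by Shi et al.\ \citep{shi}, and extended to continuous treatments by Nie et al.\ \citep{nie} and to exponential dispersion families (EDF) by Li et al.\ \citep{li}. Let $r_\mu$ and $r_\pi$ be the errors of the outcome and propensity networks. The guarantees in this line of work have nuisance term $r_\mu r_\pi$, plus $r_\mu^2$ for a nonlinear link.

The product cannot be improved if the analyst is handed two fitted functions and nothing else \citep{bkw,js}. It can be improved if the analyst has unrestricted use of the function classes \citep{gycf,gu,hs}. For instance, a correct outcome class gives remainder $r_\mu^2$ with no propensity model at all. These faster estimators solve adversarial programs over the whole class.

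A practitioner is in neither position. She can choose a loss, train a model, add heads and train again. Targeted regularization is one way to use this freedom, and the basic design question is how far the freedom goes: \emph{what is the smallest error that any training objective can deliver?}

We answer this question for black-box classes. Our contributions are the following.
\begin{enumerate}
\item \textbf{The minimax risk for every training budget.} With $T$ fitted networks, the risk is of the order of the unrestricted risk plus $r_\mu r_\pi/\sqrt T$, with no logarithmic gap (Theorem~\ref{thm:main}). The product rate and the adversarial rates are the two ends of this formula. Theorem~\ref{thm:curve} treats the dose curve at a point.
\item \textbf{A lower bound against all objectives.} The bound allows adaptive, non-decomposable losses that couple the heads in any way. It applies even when both classes contain the truth.
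\item \textbf{An optimal regularizer.} After two pilot fits, one penalized quadratic objective with $T-2$ heads attains the bound (Theorem~\ref{thm:upper}). Training the heads one at a time also works.
\end{enumerate}

\section{Problem Statement and Notations}

We observe $n$ independent copies of $Z=(X,A,Y)\sim\mP$. The covariate $X\in[0,1]^d$ has an arbitrary law. The treatment takes values in $\{0,1\}$ or $[0,1]$, and $\lambda$ is the uniform probability on this set. The propensity $\pi(x,a)$ is the conditional density of $A$ with respect to $\lambda$. It takes values in $[c_\pi,C_\pi]$, where $0<c_\pi<1<C_\pi$.

Given $(X,A)$, the outcome follows a fixed EDF whose mean $\mu(X,A)$ lies in a compact interval $I$ inside the mean domain. Our upper bounds use only the resulting fact that $Y$ is conditionally sub-exponential, uniformly. For a link $h\in C^2(I)$, put $h_2=\sup_I|h''|$ and
\[
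\psi_a=\mE\,h(\mu(X,a)),\qquad \psi_w=\int w(a)\psi_a\,d\lambda(a).
\]
Here $w$ is a known weight with $|w|\le1$ that is not almost everywhere zero. These quantities are causal under consistency and no unmeasured confounding. With the canonical link, $\psi_a$ is the average dose canonical function (ADCF) of \citep{li}. Up to scaling, $\psi_w$ covers treatment-specific means, the average treatment effect and each spline coefficient of the ADCF.

\begin{assumption}[Black-box classes]\label{as}
The outcome class $\cU$ and the propensity class $\cQ$ are finite sets of functions with values in $I$ and $[c_\pi,C_\pi]$ respectively, and
\[
\min_{f\in\cU}\|f-\mu\|\le\delta_\mu,\quad \log|\cU|\le ns_\mu^2,\qquad
\min_{q\in\cQ}\|q-\pi\|\le\delta_\pi,\quad \log|\cQ|\le ns_\pi^2 .
\]
The four budgets are known, lie in $[0,1]$, and satisfy $ns_\mu^2,\,ns_\pi^2\ge4\log n$. We write $r_\mu=\delta_\mu+s_\mu$ and $r_\pi=\delta_\pi+s_\pi$.
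\end{assumption}

For a network with finite-precision weights, $ns^2$ can be taken proportional to the number of bits in the weights. The value $\delta_\pi=1$ represents, up to constants, the absence of a propensity model.

\begin{definition}[$T$-fit procedure]\label{def:T}
A \emph{training call} specifies numbers $j$ and $k$ of outcome and propensity heads, together with an objective on $(j+k)$-tuples of functions. It returns the minimizer over $\cU^j\times\cQ^k$. Ties are broken by a total order on tuples that is part of the call. A \emph{$T$-fit procedure} has access to the classes only through training calls, and never requests more than $T$ functions in total. Each call, and the final estimate, may depend in any measurable way on the data, internal randomness and all earlier answers.
\end{definition}

The procedure sees each returned function on its whole domain. Fluctuation parameters, sample weights and all other computations are free, since they can be profiled out of the objective. Targeted regularization with a fixed number of heads has $T=O(1)$. So does cross-fitting with a fixed number of folds. The minimax risk is
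\[
\Risk_T(\psi)=\inf_{T\text{-fit procedures}}\ \sup_{(\cU,\cQ,\mP)}\ \mE|\hat\psi-\psi(\mP)|,
\]
where the supremum is over all triples that satisfy Assumption~\ref{as}.

\paragraph{Notation.} We write $\mP g$ for an integral, $\Lambda=\mP_X\otimes\lambda$, and $\|g\|^2=\Lambda g^2$. Constants, including those hidden in $\lesssim$ and $\asymp$, do not depend on $n$, $T$, the budgets or the classes. Throughout, $n$ exceeds a constant of this kind.

\section{Plug-in Estimator}

Split the sample into three folds of size $\lfloor n/3\rfloor$. On the first fold, let $\tilde\mu\in\cU$ minimize the average of $(Y-f(X,A))^2$, and let $\tilde\pi\in\cQ$ minimize the average of $\int q(X,a)^2d\lambda(a)-2q(X,A)$. Let $\mP_n$ and $\mP_n'$ be the empirical measures of the second and third folds. Let $\Lambda_n$ be the product of $\lambda$ with the empirical law of the second-fold covariates.

The plug-in estimator is $\Lambda_n[wh(\tilde\mu)]$. With the clever covariate $H=wh'(\tilde\mu)/\tilde\pi$, its DR correction is
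\[
\hat\psi^{\rm dr}=\mP_n\tilde\phi,\qquad
\tilde\phi(Z)=\int w(a)h(\tilde\mu(X,a))\,d\lambda(a)+H(X,A)\{Y-\tilde\mu(X,A)\}.
\]
Write $\Delta_\mu=\mu-\tilde\mu$ and $\Delta_\pi=\pi-\tilde\pi$.

\begin{lemma}[Pilot errors and von Mises expansion]\label{lem:pilot}
With probability at least $1-Cn^{-4}$, we have $\|\Delta_\mu\|\le Cr_\mu$ and $\|\Delta_\pi\|\le Cr_\pi$. Moreover,
\[
\hat\psi^{\rm dr}-\psi_w=(\mP_n-\mP)\tilde\phi+B+R,\qquad
B=\Lambda[H\Delta_\mu\Delta_\pi],\qquad |R|\le\tfrac12h_2\,\Lambda[|w|\Delta_\mu^2].
\]
\end{lemma}

Two fits therefore give error $n^{-1/2}+r_\mu r_\pi+h_2r_\mu^2$. Further fits will be used to estimate $B$.

\section{Methodology}

Sections~\ref{sec:disc} and~\ref{sec:cont} state the minimax rates. Section~\ref{sec:tr} constructs the estimator, and Section~\ref{sec:ex} gives examples. By \emph{the Bernoulli model} we mean Bernoulli outcomes with $I=[1/4,3/4]$ and with $h$ equal to the identity or the logit.

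\subsection{Discrete Treatments and Sieve Coefficients}\label{sec:disc}

Define
\[
\rho_\infty=\min\{\delta_\mu r_\pi+s_\mu^2,\ \delta_\pi r_\mu+s_\pi^2\}+h_2r_\mu^2,
\qquad
\rho_T=\rho_\infty+\frac{r_\mu r_\pi}{\sqrt T}.
\]

\begin{theorem}[Minimax risk with $T$ fits]\label{thm:main}
Fix $w$. For both treatment types, every EDF and every $T\ge2$, we have $\Risk_T(\psi_w)\lesssim n^{-1/2}+\rho_T$. In the Bernoulli model,
\[
\Risk_T(\psi_w)\asymp n^{-1/2}+\rho_\infty+\frac{r_\mu r_\pi}{\sqrt T},
\]
and the minimax risk of estimators that know $\cU$ and $\cQ$ completely is of order $n^{-1/2}+\rho_\infty$.
\end{theorem}

The minimum in $\rho_\infty$ is at most $r_\mu r_\pi$, as one sees by choosing the nuisance with the smaller $s$. This gives the following consequence.

\begin{corollary}\label{cor}
In the Bernoulli model:
\begin{enumerate}
\item[(i)] For bounded $T$, the minimax risk is of order $n^{-1/2}+r_\mu r_\pi+h_2r_\mu^2$.
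\item[(ii)] Root-$n$ estimation is possible if and only if $\rho_\infty\lesssim n^{-1/2}$ and $T\gtrsim nr_\mu^2r_\pi^2$.
\end{enumerate}
\end{corollary}

\begin{remark}
Part (i) shows that the form of the nuisance term in \citep{li} is the best that a redesign of the loss can achieve. The programs of \citep{gycf,gu} escape it because their objectives contain a supremum over the class. Any implementation by training calls that retains the unrestricted rate needs $T\gtrsim\{r_\mu r_\pi/(n^{-1/2}+\rho_\infty)\}^2$.
\end{remark}

\subsection{Continuous Treatment Estimation at a Dose}\label{sec:cont}

Let the treatment be continuous. Fix $a_0\in(0,1)$, an integer $\ell\ge1$ and $L>0$. In the definition of $\Risk_T(\psi_{a_0})$, keep only the laws for which $a\mapsto\psi_a$ has an $L$-Lipschitz derivative of order $\ell-1$. Let $\rho_T(p)$ be $\rho_T$ computed after truncating each of $\delta_\mu,s_\mu,\delta_\pi,s_\pi$ at $\sqrt p$.

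\begin{theorem}[Minimax risk for the dose curve]\label{thm:curve}
For every EDF and every $T\ge2$,
\[
\Risk_T(\psi_{a_0})\lesssim\inf_{n^{-1/(2\ell+1)}\le p\le1}\Big\{p^\ell+\frac{\rho_T(p)}p\Big\}.
\]
In the Bernoulli model the two sides have the same order.
\end{theorem}

\subsection{Multi-Head Targeted Regularization}\label{sec:tr}

\paragraph{Motivation.} The bias $B$ pairs the error of one pilot with an unknown function $u$ determined by the error of the other. It is unnecessary to estimate $u$ well. We need only its inner products with the errors that the first pilot can make, and each added head corrects one such direction.

\paragraph{Fluctuation model.} The heads can be placed on either side.
\begin{center}
\begin{tabular}{lll}
\toprule
&Outcome side&Propensity side\\
\midrule
$(\delta,s,r')$&$(\delta_\mu,s_\mu,r_\pi)$&$(\delta_\pi,s_\pi,r_\mu)$\\
Directions $\cG$&$\{f-\tilde\mu:f\in\cU\}$&$\{q-\tilde\pi:q\in\cQ\}$\\
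Inner product $\langle g,g'\rangle_n$&$\mP_n[gg']$&$\Lambda_n[gg']$\\
Score $\hat L(g)$&$\mP_n[Hg]-\Lambda_n[H\tilde\pi g]$&$\mP'_n[H(Y-\tilde\mu)g/\tilde\pi]$\\
Bias estimate $\hat B$&$\mP_n[\hat u(Y-\tilde\mu)]$&$\mP_n\hat u-\Lambda_n[\hat u\tilde\pi]$\\
\bottomrule
\end{tabular}
\end{center}
Here $\hat u=\sum_{j=1}^{T-2}\epsilon_jg_j$, with heads $g_j\in\cG$ and fluctuation parameters $\epsilon_j\in\mathbb R$. A head is \emph{active} if $\epsilon_j\neq0$.

\paragraph{Loss function.} Put $|g|_s^2=\|g\|_n^2+s^2$ and $\tau=C_1(s+r'/\sqrt T)$, where $C_1$ is a large constant. Minimize
\begin{equation}\label{eq:J}
\cJ=\|\hat u\|_n^2-2\hat L(\hat u)+\sum_{j=1}^{T-2}\big\{\epsilon_j^2|g_j|_s^2+\tau^2\mathbf 1(\epsilon_j\ne0)\big\}
\end{equation}
over the heads and fluctuation parameters. This is one training call. The estimator is
\[
\hat\psi^{\rm tr}=\hat\psi^{\rm dr}-\hat B,\qquad\text{truncated at }\pm(1+\sup\nolimits_I|h|).
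\]
We use the side with the smaller value of $\delta r'+s^2$. If $T=2$, or if $\delta\ge s$ on that side, we set $\hat B=0$.

When $w$ vanishes outside a set of measure at most $p$, we apply these rules with the budgets truncated at $\sqrt p$. We also set $\hat B=0$ if the truncated $s$ equals $\sqrt p$.

\begin{lemma}[Balance]\label{lem:bal}
Suppose that a function $u$ satisfies $2\|u\|_n^2<(T-2)\tau^2$ and $|\hat L(g)-\langle u,g\rangle_n|\le\tau|g|_s/2$ for all $g\in\cG$. Then every configuration with $\cJ\le0$ has an inactive head and satisfies $\|\hat u-u\|_n\le\|u\|_n$. If, in addition, activating one more head cannot lower $\cJ$, then
\[
|\langle u-\hat u,g\rangle_n|\le2\tau|g|_s\qquad\text{for all }g\in\cG .
\]
\end{lemma}

A global minimizer has both properties. So does the configuration obtained by starting from zero and adding the best single head until $\cJ$ stops decreasing. Under the conditions of the lemma this takes at most $T-2$ one-head calls.

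\begin{theorem}[Convergence rate]\label{thm:upper}
Let $4\log n/n\le p\le1$, and let $w$ vanish outside a set of measure at most $p$. For every EDF, uniformly over such $w$,
\[
\mE|\hat\psi^{\rm tr}-\psi_w|\lesssim\sqrt{p/n}+\rho_T(p).
\]
If $p=1$, $r_\mu+r_\pi\to0$ and $\rho_T=o(n^{-1/2})$, then $\hat\psi^{\rm tr}-\psi_w=(\mP_n-\mP)\phi+o_{\mP}(n^{-1/2})$, where $\phi$ is $\tilde\phi$ evaluated at the true nuisances.
\end{theorem}

The function $\phi-\psi_w$ is the nonparametric efficient influence function. Averaging over the three cyclic rotations of the folds therefore attains the efficiency bound with $3T$ fits.

\subsection{Exponential Family Examples}\label{sec:ex}

\paragraph{Bernoulli outcomes, no propensity model.} Suppose that $\cU$ contains $\mu$, that $\log|\cU|\le m$ with $4\log n\le m\le n$, and that $\delta_\pi=1$. On both the mean and the log-odds scale,
\[
\Risk_T(\psi_w)\asymp\sqrt{\frac{1+m/T}{n}}+\frac mn,\qquad
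\Risk_T(\psi_{a_0})\asymp\Big(\frac{1+m/T}{n}\Big)^{\frac{\ell}{2\ell+1}}+\Big(\frac mn\Big)^{\frac\ell{\ell+1}} .
\]
The oracle rates require about as many fitted networks as one network has bits. Take $m=n^{2/5}$ and $\ell=2$. The best rates with a bounded number of heads are $n^{-3/10}$ and $n^{-6/25}$. With $T\asymp m$ they become $n^{-1/2}$ and $n^{-2/5}$.

\paragraph{Bernoulli outcomes, two correct models.} Let $\delta_\mu=\delta_\pi=0$, $m_\mu=ns_\mu^2$ and $m_\pi=ns_\pi^2$. The average treatment effect is estimable at the root-$n$ rate exactly when $\min(m_\mu,m_\pi)\lesssim\sqrt n$ and $T\gtrsim m_\mu m_\pi/n$. On the log-odds scale, the first condition becomes $m_\mu\lesssim\sqrt n$.

\paragraph{Poisson outcomes.} With $h=\log$, the clever covariate is $H=w/(\tilde\mu\tilde\pi)$ and the rest of \eqref{eq:J} is unchanged. The log-odds rates above hold as upper bounds.

\section{Conclusion}

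Each factor of four in the number of fitted networks halves the product bias, until the statistical limit is reached. No choice of objective does better over black-box classes. The lower bound is a worst case over classes, so methods that exploit a particular known structure can be faster. We prove it for Bernoulli outcomes, and hence for any model that contains them. We do not claim sharpness within each of the other families. The estimator takes the budgets as given, and we have not studied it empirically.

\appendix
\section{Related Works}

\paragraph{Optimality with black-box nuisances.} Balakrishnan et al.\ \citep{bkw} and Jin and Syrgkanis \citep{js,js2} prove that first-order debiasing is optimal when only the pilot errors are known. Gu et al.\ \citep{gycf} separate approximation error from stochastic error and improve on the product rate, building on balancing methods such as \citep{hw}. Gu \citep{gu} treats two estimable nuisances, and Hu and Simchi-Levi \citep{hs} determine the two-learner risk in the partial linear model. These three papers are the closest to ours. The term $\rho_\infty$ is the counterpart of their results for our estimands, and the new content is the dependence on $T$. From \citep{gycf} we take the idea of balancing the pilot's possible errors with weights that ignore the outcomes. From \citep{gu} we take the use of a separate fold on the propensity side. Higher-order influence functions \citep{hoif} exploit known linear structure, which Definition~\ref{def:T} does not supply.

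\paragraph{Boosting and optimization oracles.} The first two terms of \eqref{eq:J} form a Riesz regression loss, as in \citep{riesz}. Lemma~\ref{lem:bal} adapts the energy argument of greedy approximation \citep{barron}, weak regularity \citep{ttv} and multicalibration \citep{hkrr}. Freund's lower bound on boosting rounds \citep{freund} lets a weak learner answer adversarially. Our learner must return the exact minimizer of any objective, including one designed to find the truth. Hazan and Koren \citep{hk} prove lower bounds with exact optimization oracles in online learning. Lemma~\ref{lem:rhc} is a form of reverse hypercontractivity \citep{mos}, and we prove it by the entropy method of \citep{kamath}. Perturbing both nuisances with a common sign pattern follows \citep{rob09}.

\section{Proof Details}

\subsection{Proof of Lemma~\ref{lem:pilot}}

Let $g$ range over a uniformly bounded class of cardinality at most $\exp(ns^2)$, where $ns^2\ge4\log n$. Suppose that $\mE|W_g(Z)|^j\le j!\,C^j\|g\|^2$ for all $j\ge2$. Bernstein's inequality and a union bound show that on any fold, with probability at least $1-2n^{-4}$,
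\begin{equation}\label{eq:bern}
|\text{average of }W_g-\mE W_g|\le C'(s\|g\|+s^2)\qquad\text{for all }g .
\end{equation}
The moment condition holds for $g(X,A)$ times a conditionally sub-exponential factor, for the $\lambda$-integral of $g(X,\cdot)$ times a bounded factor, and for sums of two such terms.

For $g=f-\mu$, the excess squared loss is $g^2-2g(Y-\mu)$, and its mean is of order $\|g\|^2$. For $g=q-\pi$, the excess propensity loss is $\int g(q+\pi)d\lambda-2g(X,A)$, and its mean is $\|g\|^2$. Compare each empirical minimizer with the best approximation in its class. By \eqref{eq:bern}, $\|\Delta\|^2\lesssim\delta^2+s\|\Delta\|+s^2$, so $\|\Delta\|\lesssim\delta+s$.

By Taylor's theorem, $\Lambda[wh(\tilde\mu)]-\psi_w=-\Lambda[H\tilde\pi\Delta_\mu]+R$, with $R$ as stated. Adding $\mP[H(Y-\tilde\mu)]=\Lambda[H\pi\Delta_\mu]$ gives the expansion. \qed

\subsection{Proof of Lemma~\ref{lem:bal}}

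Suppose that $k$ heads are active. For each of them,
\[
2|\epsilon_j|\,|\hat L(g_j)-\langle u,g_j\rangle_n|\le|\epsilon_j|\tau|g_j|_s\le\tfrac12(\epsilon_j^2|g_j|_s^2+\tau^2).
\]
Hence $\cJ\ge\|\hat u-u\|_n^2-\|u\|_n^2+k\tau^2/2$. If $\cJ\le0$, it follows that $\|\hat u-u\|_n\le\|u\|_n$ and $k<T-2$.

Fix $g\in\cG$ and put $x=\hat L(g)-\langle\hat u,g\rangle_n$. Activating $g$ with coefficient $\epsilon$ changes $\cJ$ by at most $-2\epsilon x+2\epsilon^2|g|_s^2+\tau^2$. If this is nonnegative for every $\epsilon$, then $|x|\le\sqrt2\,\tau|g|_s$. The claim follows because $\sqrt2+1/2<2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In this proof all budgets are truncated at $\sqrt p$. Let $w$ vanish outside $S$, where $\lambda(S)\le p$. Since the estimator is bounded, events of probability $O(n^{-4})$ can be ignored. Condition on a first fold for which Lemma~\ref{lem:pilot} holds. By boundedness, $\|\mathbf 1_S\Delta_\mu\|\lesssim r_\mu$ and $\|\mathbf 1_S\Delta_\pi\|\lesssim r_\pi$ also hold for the truncated budgets. Therefore
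\[
\mE|(\mP_n-\mP)\tilde\phi|\lesssim\sqrt{p/n},\qquad |R|\lesssim h_2r_\mu^2,\qquad |B|\lesssim r_\mu r_\pi .
\]

\paragraph{Step 1. The cases with $\hat B=0$.} We have $r_\mu r_\pi\le2\delta r'$ if $\delta\ge s$, and $r_\mu r_\pi\le4s^2$ if $s=\sqrt p$. In these cases, and when $T=2$, it follows that $|B|\lesssim\rho_T(p)$. From now on, $T\ge3$ and $\delta<s<\sqrt p$. The budgets of the chosen side are then untruncated, and its pilot error $\Delta$ satisfies $\|\Delta\|\lesssim s$.

\paragraph{Step 2. The conditions of Lemma~\ref{lem:bal}.} Define
\[
u=H\Delta_\pi/\pi\quad\text{(outcome side)},\qquad
u=H\Delta_\mu\pi/\tilde\pi\quad\text{(propensity side)}.
\]
In both cases $u$ is bounded, $\|u\|\lesssim r'$, and $\mE\hat L(g)=\mE\langle u,g\rangle_n$ for each fixed $g$. Apply \eqref{eq:bern} to $\hat L(g)$, $\langle u,g\rangle_n$ and $\|g\|_n^2$. Apply it also to $\|u\|_n^2$, using $nr'^2\ge4\log n$. On an event $E$ of probability $1-O(n^{-4})$, for all $g\in\cG$,
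\[
|g|_s\asymp\|g\|+s,\qquad |\hat L(g)-\langle u,g\rangle_n|\lesssim s|g|_s,\qquad \|u\|_n\lesssim r'.
\]
For large $C_1$, Lemma~\ref{lem:bal} applies on $E$. In particular $\|\hat u\|_n\lesssim r'$ there.

\paragraph{Step 3. Estimating the bias.} Decompose
\[
\hat B-B=\big\{\hat B-\langle\hat u,\Delta\rangle_n\big\}+\langle\hat u-u,\Delta\rangle_n+\big\{\langle u,\Delta\rangle_n-B\big\}.
\]

On the outcome side, the first term is $\mP_n[\hat u(Y-\mu)]$, and $\hat u$ and $E$ are determined by the second-fold covariates and treatments. On the propensity side, it is $\mP_n\hat u-\Lambda_n[\hat u\pi]$, and $\hat u$ and $E$ are determined by the second-fold covariates and the third fold. In each case the term is conditionally centered, with variance $O(\|\hat u\|_n^2/n)$. Its contribution on $E$ is $O(r'/\sqrt n)$.

For the second term, choose $g^*\in\cG$ with $\|\Delta-g^*\|\le\delta$. Then $|g^*|_s\lesssim s$ on $E$, and Lemma~\ref{lem:bal} gives
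\[
|\langle\hat u-u,\Delta\rangle_n|\le2\tau|g^*|_s+\|u\|_n\|\Delta-g^*\|_n .
\]
The expectation of this bound on $E$ is $O(s^2+sr'/\sqrt T+\delta r')=O(\rho_T(p))$.

The third term has standard deviation $O(r'/\sqrt n)$. Its mean is zero on the outcome side, and $\Lambda[H\Delta_\mu\Delta_\pi^2/\tilde\pi]=O(s^2)$ on the propensity side.

\paragraph{Step 4. Conclusion.} Since $r'\le2\sqrt p$, the risk bound follows. Under the additional conditions of the theorem, the same bounds show that every term other than $(\mP_n-\mP)\tilde\phi$ is $o_{\mP}(n^{-1/2})$. Also $\mP(\tilde\phi-\phi)^2\lesssim r_\mu^2+r_\pi^2\to0$, so Chebyshev's inequality lets us replace $\tilde\phi$ by $\phi$. \qed

\subsection{A Local Model for the Lower Bounds}

We treat both lower bounds together. Take $X$ uniform and $\mu_0=3/8$. Let $Q_0=\lambda\otimes\mathrm{Bernoulli}(\mu_0)$ be a reference law for $O=(A,Y)$. The functions $\mu\equiv\mu_0$ and $\pi\equiv1$ are called the \emph{baselines}. Choose $p$ and functions $\xi,\zeta$ of the treatment as follows.
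\begin{itemize}
\item For $\psi_w$, take $p=1$ and a set $S$ with $0<\lambda(S)\le1/2$ and $\int_Sw\,d\lambda\ne0$. Let $\zeta=\mathbf 1_S$. Let $\xi=1$ on $S$ and $\xi=-\lambda(S)/(1-\lambda(S))$ elsewhere.
\item For $\psi_{a_0}$, take any $p\in[n^{-1/(2\ell+1)},1]$ and $\xi(a)=\zeta(a)=\xi_0((a-a_0)/p)$. Here $\xi_0$ is smooth, $|\xi_0|\le\xi_0(0)=1$, $\int\xi_0=0$, and $\xi_0$ is supported in $[-c_0,c_0]$ with $c_0=\min(a_0,1-a_0)$.
\end{itemize}
For small amplitudes $(t,z)$, set
\begin{equation}\label{eq:local}
\pi=1+t\xi,\qquad \mu=\mu_0+\frac{z\zeta}{1+t\xi}.
\end{equation}
The resulting law of $O$ has $Q_0$-density
\[
1+t\xi(A)+z\eta(O),\qquad \eta(O)=\zeta(A)\frac{Y-\mu_0}{\mu_0(1-\mu_0)}.
\]
Both $\xi$ and $\eta$ are centered and bounded by $3$, and their second moments are at most $9p$.

\paragraph{Rescaling.} Put $n'=np$. In the lower-bound arguments, each budget $x$ is replaced by $\min(1,x/\sqrt p)$. Then $\rho_T$ stands for the original $\rho_T(p)/p$, and $n's^2\ge4\log n$ for both stochastic budgets. A class of size $\exp(n's^2)$ is admissible. A nuisance of amplitude $c\delta$, with $c$ small, is within its approximation budget of the baseline.

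\paragraph{Separation.} Let $t,z\ge0$, and use $(t,z)$ and $(-t,-z)$ in equal proportions on a fraction $\theta$ of the population. This moves the dose curve from its baseline by $\theta G$, where
\[
G=\tfrac12\sum_{\pm}h\Big(\mu_0\pm\frac{z\zeta}{1\pm t\xi}\Big)-h(\mu_0).
\]
Where $\xi=\zeta=1$, the two arguments of $h$ average to $\mu_0-tz/(1-t^2)$. The logit is increasing and strongly concave near $3/8$. So for either link and either target, the target moves by at least a constant times
\begin{equation}\label{eq:sep}
\theta(tz+h_2z^2).
\end{equation}

For $\psi_{a_0}$ we must also respect smoothness. As a function of $(t\xi,z\zeta)$, the expression $G$ is smooth, even, and zero when $z\zeta=0$. Thus $G=tz\,\xi\zeta\,G_1+z^2\zeta^2G_2$, where $G_1,G_2$ are smooth functions of $(t\xi,z\zeta)$, and we may take $G_2=0$ for the identity link. The $\ell$th derivative of $\theta G$ is therefore at most $Cp^{-\ell}$ times \eqref{eq:sep}.

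All constructions below remain valid if both amplitudes are multiplied by a factor in $(0,1]$. We choose this factor so that the derivative is at most $L/2$. Accordingly, the statement ``the risk is $\gtrsim x$'' will mean $\gtrsim x$ for $\psi_w$ and $\gtrsim\min(x,p^\ell)$ for $\psi_{a_0}$.

\begin{lemma}[Known classes]\label{lem:static}
Even if the classes are known, the risk is $\gtrsim$ each of
\[
n'^{-1/2},\quad \delta_\mu\delta_\pi,\quad s_\mu(\delta_\pi\wedge s_\mu),\quad s_\pi(\delta_\mu\wedge s_\pi),\quad (s_\mu\wedge s_\pi)^2,\quad h_2r_\mu^2 .
\]
Consequently it is $\gtrsim n'^{-1/2}+\rho_\infty$.
\end{lemma}

\begin{proof}
The first bound is the two-point bound for $(t,z)=(0,0)$ against $(0,cn'^{-1/2})$. In the pointwise problem this alternative is smooth enough because $n'^{-1/2}\le p^\ell$.

Let $s\in\{s_\mu,s_\pi,1\}$. Take $M$ orthogonal, centered sign functions $v$ of $X$ with $\exp(n's^2)/2<M+1\le\exp(n's^2)$, for example Walsh functions. Compare the baseline with the uniform mixture of the alternatives $(tv(X),zv(X))$, where $t,z\le cs$. By orthogonality, the $\chi^2$-divergence between the laws of the sample is at most
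\[
M^{-1}\exp\{Cn'(t^2+z^2)\}\le1/4
\]
for small $c$. So the risk is $\gtrsim tz+h_2z^2$.

For each nuisance we either list all alternatives and the baseline in its class, or use the baseline alone. The following choices are admissible:
\begin{center}
\begin{tabular}{lll}
\toprule
Listed&$s$&$(t,z)/c$\\
\midrule
neither&$1$&$(\delta_\pi,\delta_\mu)$\\
$\mu$&$s_\mu$&$(\delta_\pi\wedge s_\mu,\ s_\mu)$\\
$\pi$&$s_\pi$&$(s_\pi,\ \delta_\mu\wedge s_\pi)$\\
both&$s_\mu\wedge s_\pi$&$(s,s)$\\
\bottomrule
\end{tabular}
\end{center}
They give the remaining bounds.

For the last claim, assume by symmetry of the minimum in $\rho_\infty$ that $s_\mu\le s_\pi$. If $\delta_\mu\le s_\pi$, its first entry equals $\delta_\mu\delta_\pi+s_\pi(\delta_\mu\wedge s_\pi)+s_\mu^2$. Otherwise its second entry is at most $2\delta_\mu\delta_\pi+s_\pi(\delta_\mu\wedge s_\pi)$.
\end{proof}

\subsection{The Cost of a Limited Number of Fits}

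The idea is to divide the population into $100T$ regions and fill each with decoy functions. Training calls return decoys from only a few regions. In a region that is rarely returned, we replace the decoys by one function that carries real confounding. The next lemma will show that any objective likely to select this function would also have selected one of the decoys.

\begin{lemma}[Reverse hypercontractivity]\label{lem:rhc}
Let $\mathsf P$ be the law of a pair of finite sign vectors whose coordinate pairs are independent, with each of the four values having probability at least $1/16$. Let $\mathsf P_1,\mathsf P_2$ be its marginals. If $\mathsf P_1(V)\ge1/4$ and some law $\mathsf Q$ satisfies $\mathsf Q(\cB)\ge1/10$, then
\[
\mathsf P(V\times\cB)\ge\exp\{-C(1+\KL(\mathsf Q\|\mathsf P_2))\}
\]
for an absolute constant $C$.
\end{lemma}

\begin{proof}
We first show that any two laws $\mathsf Q_1,\mathsf Q_2$ have a coupling $\Gamma$ with
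\begin{equation}\label{eq:coup}
\KL(\Gamma\|\mathsf P)\le512\{\KL(\mathsf Q_1\|\mathsf P_1)+\KL(\mathsf Q_2\|\mathsf P_2)\}.
\end{equation}
For one coordinate, let $x=\max_i|\mathsf Q_i(+1)-\mathsf P_i(+1)|$. If $x=0$, take $\Gamma=\mathsf P$. Otherwise put $\omega=\min(1,8x)$. Each $\mathsf P_i'=\mathsf P_i+(\mathsf Q_i-\mathsf P_i)/\omega$ is a probability, because the atoms of $\mathsf P_i$ are at least $1/8$. The law $\Gamma=(1-\omega)\mathsf P+\omega\,\mathsf P_1'\otimes\mathsf P_2'$ is a coupling, and
\[
\KL(\Gamma\|\mathsf P)\le\chi^2(\Gamma\|\mathsf P)\le16\omega^2\le1024x^2 .
\]
Pinsker's inequality gives \eqref{eq:coup}. For several coordinates, generate them in order. At each step couple in this way the two conditional laws, each given its own past. The marginals are correct, and the chain rule gives \eqref{eq:coup}.

Now take $\mathsf Q_1=\mathsf P_1(\cdot\mid V)$ and $\mathsf Q_2=\mathsf Q(\cdot\mid\cB)$. The first divergence is at most $\log4$. Splitting $\KL(\mathsf Q\|\mathsf P_2)$ over $\cB$ and its complement shows that the second is at most $10\{\KL(\mathsf Q\|\mathsf P_2)+\log2\}$. Finally, $\Gamma$ is supported on $V\times\cB$, so $-\log\mathsf P(V\times\cB)\le\KL(\Gamma\|\mathsf P)$.
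\end{proof}

\begin{lemma}[Limited fits]\label{lem:search}
Call one nuisance \emph{local} and the other \emph{global}. Let $s$ be the stochastic budget of the local nuisance, and let $b$ be either budget of the global nuisance. Suppose that $b\ge20s\sqrt T$. If the local nuisance is $\pi$, suppose also that $h$ is the identity. Then the risk of every $T$-fit procedure is $\gtrsim sb/\sqrt T$.
\end{lemma}

\begin{proof}
Fix a procedure, and call its sequence of calls, answers and final estimate a \emph{run}. We use only the following property of training calls.
\begin{quote}
$(\ast)$ Fix the data and the internal randomness. If the classes are reduced but still contain every returned function, the run does not change.
\end{quote}
This follows by induction, since each call returns the least tuple in a total order.

\paragraph{Step 1. Patterns and clusters.} Put
\[
K=100T,\quad m=n's^2,\quad \beta=\frac{n'b^2}{2K},\quad J=\Big\lfloor\frac{e^m}{2K}\Big\rfloor,\quad M=\lfloor e^\beta\rfloor .
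\]
The hypotheses and $m\ge4\log n$ imply $K\le n$, $\beta\ge2m$, $J\ge e^{m/2}$ and $\log(M/T)\ge\beta/2$.

Divide the covariate space into $K$ regions of equal mass, and each region into $N$ cells of equal mass. We let $N\to\infty$ with everything else fixed, and $o(1)$ refers to this limit. A \emph{pattern} is a vector of signs on the cells of one region.

In \eqref{eq:local}, give the local nuisance amplitude $cs\sqrt K$ and the global nuisance amplitude $cb$. Both are at most $c$. Write $t\xi+z\eta=\sigma+\gamma$, where $\sigma$ is the local nuisance's term and $\gamma$ is the global nuisance's term. Then
\begin{equation}\label{eq:mom}
Q_0\sigma^2\le9c^2ps^2K,\qquad Q_0\gamma^2\le9c^2pb^2,\qquad |\sigma|,|\gamma|\le1/4 .
\end{equation}
A pattern $v$ defines two conditional laws on its region.
\begin{itemize}
\item The \emph{confounded} law has density $1+v(\sigma+\gamma)$. Denote its local and global nuisances by $\mathrm{loc}(v)$ and $\mathrm{glob}(v)$. Extend $\mathrm{loc}(v)$ by the baseline outside the region.
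\item The \emph{null} law has density $1+2v\gamma$. Its local nuisance is the baseline. Denote its global nuisance by $\mathrm{glob}_0(v)$.
\end{itemize}
A \emph{cluster} consists of a uniform random pattern $v$, its center, and $J$ decoys $v_1,\dots,v_J$. Each decoy is obtained by flipping every sign of $v$ independently with probability $1/4$.

\paragraph{Step 2. The null prior $\Pi_0$.} Suppose first that $b$ is a stochastic budget. Independently in each region, draw $M$ independent clusters and mark one of them uniformly at random. The data in that region follow the null law of the marked center. The classes are as follows.
\begin{itemize}
\item The local class consists of the baseline and the functions $\mathrm{loc}(v_j)$ for all decoys of all marked clusters.
\item The global class is a product over regions. Its factor for a region consists of $\mathrm{glob}_0(v)$ and $\mathrm{glob}(v_1),\dots,\mathrm{glob}(v_J)$ for each of the $M$ clusters there.
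\end{itemize}
Both classes contain the truth. Their sizes are at most $1+KJ\le e^{n's^2}$ and $\{M(J+1)\}^K\le e^{2\beta K}=e^{n'b^2}$.

If $b$ is an approximation budget, make the same construction but let the global class consist of the baseline alone. In that case, ignore all changes to the global class described below.

\paragraph{Step 3. A marked cluster that is rarely used.} A run returns at most $T$ local functions, and each one other than the baseline belongs to one region. So there is a fixed region $k$ from which a local function is returned with $\Pi_0$-probability at most $T/K=0.01$.

Consider the run obtained after deleting the functions of region $k$ from the local class. Condition on all clusters, on the marks in the other regions and on the internal randomness. This run depends on the mark in region $k$ only through the data. Compare with the law that uses $Q_0$ in region $k$. By \eqref{eq:mom}, the mutual information between that mark and the data is at most $(n/K)\cdot4Q_0\gamma^2\le72c^2\beta$.

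With probability $1-o(1)$, different clusters contribute different functions. The returned global functions then point to at most $T$ clusters in region $k$. By Fano's inequality for lists, the marked cluster is among them with probability at most
\[
\frac{72c^2\beta+\log2}{\log(M/T)}+o(1)\le0.01+o(1)
\]
for small $c$ and large $n$.

Define the \emph{reduced classes} by deleting the marked cluster of region $k$ from both classes, and the \emph{reduced run} as the run on those classes. Applying $(\ast)$ to the deletion above gives
\begin{equation}\label{eq:unused}
\Pi_0(\text{every returned function lies in the reduced classes})\ge0.98-o(1).
\end{equation}
On this event the actual run equals the reduced run.

\paragraph{Step 4. The alternative prior $\Pi_1$.} To \emph{insert} a pattern $v'$ means to add $\mathrm{loc}(v')$ to the reduced local class and $\mathrm{glob}(v')$ to the $k$th factor of the reduced global class. Under $\Pi_1$, we insert a single uniform pattern $v^*$, and the data in region $k$ follow its confounded law. Everything else is as under $\Pi_0$. Assumption~\ref{as} again holds.

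With probability $1-o(1)$, no cell contains two observations. Condition on this event, which depends only on the covariates. Let $\Omega$ consist of the data, the internal randomness, the clusters and marks of the other regions, and the $M-1$ unmarked clusters of region $k$. Averaging either density over the sign of a cell gives $1$. Hence $\Omega$ has the same law under both priors.

The reduced run is a function of $\Omega$, and so is the set
\[
\cB=\{v':\text{inserting }v'\text{ changes the reduced run}\}.
\]
Inserting a decoy of the marked cluster gives classes that lie between the reduced classes and those of $\Pi_0$. So $(\ast)$ and \eqref{eq:unused} imply
\begin{equation}\label{eq:miss}
\Pi_0(\text{some decoy of the marked cluster in region $k$ lies in }\cB)\le0.02+o(1).
\end{equation}

\paragraph{Step 5. The inserted pattern rarely lies in $\cB$.} Given $\Omega$, let $\mathsf P$ be the $\Pi_0$-law of the marked center and one of its decoys. Let $\mathsf Q$ be the $\Pi_1$-law of $v^*$. Both are products over cells. In a cell with observation $o$, the means of the center, the decoy and $v^*$ are
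\[
2\gamma(o),\qquad\gamma(o),\qquad\gamma(o)+\sigma(o),
\]
respectively. In an empty cell all three are zero. Thus $\mathsf P$ satisfies the condition of Lemma~\ref{lem:rhc}, and
\[
D:=\KL(\mathsf Q\|\mathsf P_2)\le2\sum_{i:\,X_i\in\text{region }k}\sigma(O_i)^2 .
\]
By \eqref{eq:mom}, $\mE D\le18c^2m$. So $D\le1800c^2m$ with probability at least $0.99$.

Suppose that this bound holds and that $\mathsf Q(\cB)\ge0.1$. Let $V$ be the set of centers given which a decoy falls in $\cB$ with probability less than $e^{-m/4}$. Then $\mathsf P(V\times\cB)<e^{-m/4}$. For small $c$ and large $n$, Lemma~\ref{lem:rhc} forces $\mathsf P_1(V)<1/4$. The decoys are independent given the center and $\Omega$, so they all miss $\cB$ with probability at most
\[
\tfrac14+\exp(-Je^{-m/4})\le\tfrac12 .
\]
By \eqref{eq:miss}, such values of $\Omega$ have probability at most $0.04+o(1)$. Therefore
\begin{equation}\label{eq:plant}
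\Pi_1(v^*\in\cB)=\mE\,\mathsf Q(\cB)\le0.1+0.01+0.04+o(1).
\end{equation}

\paragraph{Step 6. Conclusion.} The reduced run has the same law under both priors. By \eqref{eq:unused} and \eqref{eq:plant}, the two laws of the final estimate are within $0.17+o(1)$ in total variation.

As $N\to\infty$, the signs that generate the data become balanced in each region. Null regions then leave the dose curve at its baseline, because either $\mu=\mu_0$ there or $h$ is linear. So the displacement of the curve tends in probability to $0$ under $\Pi_0$ and to $G/K$ under $\Pi_1$. In the pointwise problem this convergence holds in $C^\ell$, so the smoothness restriction is met with probability $1-o(1)$.

By \eqref{eq:sep}, the two limiting targets differ by $\gtrsim tz/K=c^2sb/\sqrt K$. Under at least one prior, the estimate errs by a third of this gap, on an admissible instance, with probability at least $0.4$ for large $N$. This proves the lemma.
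\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:curve}}

\paragraph{Lower bounds.} With the rescaled budgets, expand
\[
r_\mu r_\pi=\delta_\mu\delta_\pi+s_\mu\delta_\pi+s_\pi\delta_\mu+s_\mu s_\pi .
\]
Lemma~\ref{lem:static} covers the first term. Each other term has the form $sb$ of Lemma~\ref{lem:search}, where in the last term we take $s$ to be the smaller factor.

If $b<20s\sqrt T$, then $sb/\sqrt T\le20s(s\wedge b)$, which Lemma~\ref{lem:static} covers. Otherwise Lemma~\ref{lem:search} applies, unless the local nuisance is $\pi$ and the link is the logit. In that case $s\le b\le r_\mu$, so $sb\lesssim h_2r_\mu^2$ and Lemma~\ref{lem:static} applies again.

Returning to the original budgets, we have proved that $\Risk_T(\psi_w)\gtrsim n^{-1/2}+\rho_T$, and that for every $p\in[n^{-1/(2\ell+1)},1]$,
\[
\Risk_T(\psi_{a_0})\gtrsim\min\{p^\ell,F(p)\},\qquad F(p)=(np)^{-1/2}+\rho_T(p)/p .
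\]
The function $F$ is continuous, and $F(p)\ge p^\ell$ at the left endpoint. If $F(p)=p^\ell$ for some $p$, the infimum in Theorem~\ref{thm:curve} is at most $2p^\ell$, so the lower bound matches it. If not, the choice $p=1$ gives a constant lower bound, and the infimum is bounded.

\paragraph{Upper bounds.} Theorem~\ref{thm:upper} with $p=1$ gives the upper bound in Theorem~\ref{thm:main}. An estimator that knows the classes can simulate $T=n$ fits, and $r_\mu r_\pi/\sqrt n\le4/\sqrt n$. Together with Lemma~\ref{lem:static}, this proves the statement on known classes.

For Theorem~\ref{thm:curve}, take a bounded kernel $\mathsf k$ supported in $[-c_0,c_0]$, with integral one and vanishing moments of orders $1,\dots,\ell-1$. Put $w(a)=\mathsf k((a-a_0)/p)/\|\mathsf k\|_\infty$. By Taylor's theorem, $\|\mathsf k\|_\infty\psi_w/p$ is within $Cp^\ell$ of $\psi_{a_0}$. By Theorem~\ref{thm:upper}, the estimator $\|\mathsf k\|_\infty\hat\psi^{\rm tr}/p$ has risk
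\[
\lesssim p^\ell+(np)^{-1/2}+\rho_T(p)/p .
\]
On the stated range of $p$ we have $(np)^{-1/2}\le p^\ell$, which completes the proof. \qed

\end{document}
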